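# The adaptive complexity of nonsmooth composite log-concave sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Posteriors with a Gaussian prior and a nonsmooth loss have densities proportional to $\exp(-g(x)-|x|^2/2)$, where $g$ is convex and $L$-Lipschitz. We determine how many rounds of polynomially many parallel queries to $g$ are needed to sample them. In dimension $d\ge L^{4/3}$ the answer is $\widetilde\Theta(L^{2/3})$, at every accuracy from constant to exponentially small. The previous upper bound was $\widetilde O(L^2)$, and minimizing the same potentials takes $\Omega(L^2)$ rounds in high dimension. Our sampler uses only function values and reaches total variation error $\varepsilon$ in $O(L^{2/3}\log^5(L\log(2/\varepsilon)))$ rounds, in any dimension. It represents a sample through a random convex program on a two-dimensional torus and reveals the noise of that program in stages. The main estimate bounds the cost of each stage by a difference of free energies.

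## 1 Introduction

Drawing a sample from a density known only through queries is a basic step in Bayesian computation and in private learning. When many queries can be evaluated at once, the relevant cost is the *adaptive complexity*: the number of sequential rounds needed with polynomially many queries per round (Balkanski and Singer, 2018).

Zhou, Wang and Sugiyama (2025) began the study of lower bounds on this quantity for log-concave sampling, and asked for optimal algorithms and bounds. For smooth targets with a fixed condition number $\kappa$, the answer at constant accuracy is now known to be $\Theta(\log d)$ (Anari et al., 2024; Zhou and Sugiyama, 2025; Dogariu, 2026). The total number of queries for such targets is studied by OpenAI (2026) and Zhou and Suzuki (2026).

This paper treats their nonsmooth *composite* class, with an arbitrary Lipschitz constant:
$$\pi_g(dx)\propto \exp\big(-g(x)-|x|^2/2\big)\,dx,\qquad g\text{ convex and }L\text{-Lipschitz on }\mathbb R^d .$$
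An affine change of variables covers every Gaussian prior. For a $G$-Lipschitz loss with regularizer $\mu|x|^2/2$, we have $L^2=G^2/\mu$.

Proximal samplers handle this class with $\widetilde O(L^2)$ sequential queries (Gopi, Lee and Liu, 2022; Fan, Yuan and Chen, 2023). We know of no better dimension-free bound in parallel. Smoothing $g$ produces a condition number of order $L^2$, so the parallel samplers above also use $\widetilde O(L^2)$ rounds. Even a fully accelerated rate $\sqrt\kappa$ would give only $L$.

**Upper bound for composite samplers.** We sample $\pi_g$ in $O(L^{2/3}\log^5(L\log(2/\varepsilon)))$ rounds of $\mathrm{poly}(d,L,\log(1/\varepsilon))$ value queries (Theorem 4.1). The number of rounds does not depend on $d$. A similar cube-root improvement follows for weakly log-concave, log-Lipschitz targets (Corollary 4.4).

**Lower bound for composite samplers.** If $d\ge L^{4/3}$, every randomized sampler needs $\widetilde\Omega(L^{2/3})$ rounds, even at constant accuracy and with subgradients (Theorem 5.1). Hence the adaptive complexity is
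$$\widetilde\Theta(L^{2/3})\qquad\text{for }\ 2\le L\le d^{3/4}\ \text{ and }\ e^{-\mathrm{poly}(d)}\le\varepsilon\le 1/2 .$$

| Problem | Earlier upper bound | Our upper bound | Lower bound |
|---|---|---|---|
| Composite sampling | $\widetilde O(L^2)$ | $\widetilde O(L^{2/3})$ | $\widetilde\Omega(L^{2/3})$ if $d\ge L^{4/3}$ |
| Composite, $L=1$, $\varepsilon=c^d$ | $\mathrm{poly}(d)$ | $O(\log^5 d)$ | see below |
| Log-concave and log-Lipschitz | $\widetilde O(L^2\mathsf m_2)$, warm start | $\widetilde O((L^2\mathsf m_2)^{1/3})$ | – |
| Minimizing the composite potential to error 1 | $O(L^2)$ | – | $\Omega(L^2)$ in high dimension |

*Table 1: Numbers of rounds. Here $\mathsf m_2$ bounds the second moment, and $\varepsilon\ge1/\mathrm{poly}(d)$ unless stated otherwise.*

**Comparison to optimization.** In high dimension, parallel queries do not speed up nonsmooth convex minimization (Nemirovski, 1994). Sampling from the same potentials takes only the cube root of the number of rounds needed to minimize them.

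**Exponentially small error.** Theorem 4.5 of Zhou, Wang and Sugiyama (2025) states an $\widetilde\Omega(d)$ lower bound for $L=1$ and $\varepsilon=c^d$. Our upper bound shows that this statement cannot hold for randomized samplers. Their argument shows that the output avoids a certain set of target mass at least $c^d$, except with probability $d^{-\omega(1)}$ over the instance and the random bits. It then treats that set as having output mass zero. The bound on the exceptional probability is much larger than $c^d$, so no bound on total variation follows. We do not use their theorems.

## 2 Preliminaries

**Sampling task and function class.** Let $\mathcal F_{d,L}$ be the class of convex $L$-Lipschitz functions on $\mathbb R^d$, where $L\ge2$. We write $\gamma$ for the standard Gaussian measure, $Z$ for a vector with that law, and $\nu(f)=\int f\,d\nu$. Thus $\pi_g\propto e^{-g}\gamma$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

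**Oracle and adaptive algorithms.** A query at $x$ returns $g(x)$. An algorithm of *width* $Q$ makes at most $Q$ queries per round, chosen from its random seed and the replies of earlier rounds. It knows $d$, $L$ and $\varepsilon$, and receives neither a minimizer nor a warm start. Arithmetic is exact, and computation between rounds is not counted.

**Notion of complexity.** The adaptive complexity is the least number of rounds with which an algorithm of polynomial width outputs a law within total variation distance $\varepsilon$ of $\pi_g$, for every $g\in\mathcal F_{d,L}$. Bounds on rounds and width hold on every execution.

**Smoothing.** We use two smoothings of $g$:
$$P_tg(y)=\mathbb E\,g(y+\sqrt tZ),\qquad g_t=-\log P_te^{-g}.$$
Both are smooth, $L$-Lipschitz and convex, the second by Prékopa's theorem. All derivatives of $P_tg$ of positive order are bounded. Differentiating the Gaussian density gives
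$$\nabla^2P_tg\preceq (L/\sqrt t)\,I,\qquad \nabla^2g_t\preceq I/t .$$
Gaussian concentration gives $\mathbb E\,e^{q(g(y+\sqrt tZ)-P_tg(y))}\le e^{q^2tL^2/2}$ for all real $q$. Together with Jensen's inequality, this yields
$$g_t\le P_tg\le g_t+tL^2/2. \tag{1}$$

## 3 Technical overview

### 3.1 Existing techniques

**Adaptive complexity in optimization.** Bubeck et al. (2019) observed that one round of importance sampling determines $\nabla P_tg$ on a whole ball of radius $r=\sqrt t$. Accelerated proximal methods (Güler, 1992; Monteiro and Svaiter, 2013) then reach a minimizer at distance $R$ in about $(R/r)^{2/3}$ rounds; see also Carmon et al. (2020). Smoothing changes $g$ by up to $L\sqrt{td}$, so the resulting optimization bounds carry a factor $d^{1/3}$. Our lower bound uses a simplified form of the "wall" with which Bubeck et al. shield Nemirovski's hard function.

**Dimensional reduction.** Parisi and Sourlas (1979) discovered that the ground state of a suitable random field model in the plane has a Gibbs measure as its one-point law. Klein, Landau and Perez (1984) and Albeverio, De Vecchi and Gubinelli (2020) gave rigorous versions using supersymmetry. We need a quantitative version on a small torus, and prove it by Gaussian integration by parts.

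**From means to samples.** The diffusion of Föllmer (1985) turns posterior means into a sample. Anari et al. (2023) parallelized diffusions of this kind by Picard iteration. Girsanov weights and rejection can then remove the simulation error (Beskos and Roberts, 2005; Zhang and Chen, 2022; Chen et al., 2026). Our last step combines these ideas.

### 3.2 Technical challenges and our methods

There are two obstacles to using the optimization method for sampling.

1. A Markov chain must travel a distance of about $\sqrt d$, while one round describes a ball of radius at most one.
2. The uniform smoothing error $L\sqrt{td}$ also depends on the dimension.

Dimensional reduction removes the first obstacle. The sample becomes $\zeta(0)+u(0)$, where $\zeta$ is a Gaussian field and $u$ solves a convex program. The norm of $u$ is $\widetilde O(L)$ in every dimension.

For the second, we smooth by *withholding* a fraction $t$ of the variance of $\zeta$, and optimize the loss averaged over the withheld noise. We then reveal half of the withheld variance and optimize again. Dimensional reduction identifies the expected optimal value at each stage with a free energy. By (1), consecutive free energies differ by $O(tL^2)$. So each minimizer is $\widetilde O(tL^2)$-suboptimal for the next program, although the two objectives need not be uniformly close. This is Lemma 4.3, our main estimate. It gives $R=\widetilde O(L\sqrt t)$ and $r=\sqrt t$, hence $\widetilde O(L^{2/3})$ rounds at every stage.

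## 4 Upper bounds for log-Lipschitz sampling

### 4.1 Upper bound for composite sampling

**Theorem 4.1 (Upper bound for composite potentials).** *Let $d\ge1$, $L\ge2$ and $0<\varepsilon\le1/2$. There is an algorithm that samples $\pi_g$ to total variation error $\varepsilon$ for every $g\in\mathcal F_{d,L}$, using*
$$C\,L^{2/3}\log^5\big(L\log(2/\varepsilon)\big)$$
*rounds of $\mathrm{poly}(d,L,\log(1/\varepsilon))$ value queries.*

#### 4.1.1 Construction of the random convex programs

For $\ell\ge1$, let $\mathbb T=\mathbb R^2/\ell\mathbb Z^2$, which has area $\ell^2$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^2$. Sums over $n$ run over $\ell\mathbb Z^2$. Define
$$k(s)=\frac{e^{-\pi|s|^2}}{\sum_ne^{-\pi|n|^2}},\qquad k_\ell(s)=\sum_nk(s+n),$$
so that $k_\ell(0)=1$. Let $K$ be convolution with $k$ on $\mathbb R^2$. Its Fourier multiplier lies in $(0,1]$.

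Let $\zeta:\mathbb T\to\mathbb R^d$ be the centered Gaussian field with covariance $k_\ell(s-s')I_d$. It is smooth and stationary, and $\zeta(s)\sim\gamma$. Its Cameron–Martin space $\mathcal H$ has norm $\|u\|^2=\int_{\mathbb T}u\cdot K^{-1}u$ and reproducing kernel $k_\ell I_d$. In particular,
$$\sup_s|u(s)|\le\|u\|,\qquad \|u\|_{L^2(\mathbb T)}\le\|u\|,\qquad |u(s)-u(s')|\le C|s-s'|\,\|u\|. \tag{2}$$

**Proposition 4.2 (Dimensional reduction on a torus).** *Let $\beta\ge4$ and $\ell\ge\sqrt{\log\beta}$. Let $V:\mathbb R^d\to\mathbb R$ be smooth and convex, with bounded derivatives of every positive order, $|\nabla V|\le\beta$ and $\nabla^2V\preceq\beta I$. Let $u$ attain*
$$M=\min_{u\in\mathcal H}\Big\{\int_{\mathbb T}V(\zeta+u)+\tfrac12\|u\|^2\Big\}.$$
*Put $\phi=\zeta+u$ and $\rho=C\beta^C\exp(-\ell/(4\sqrt{\log\beta}))$. Then*

*(a) $\ |\ell^{-2}\,\mathbb EM+\log\gamma(e^{-V})|\le\rho$;*

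*(b) $\ |\log\mathbb Ef(\phi(0))-\log\pi_V(f)|\le\rho$ for every positive $C^1$ function $f$ with $|\nabla\log f|\le1$.*

*Proof.* Put $a=1/\sqrt{\log\beta}$. Write $\rho'$ for any quantity of the form $C\beta^Ce^{-a\ell/4}$.

**Linear response.** Replace $V$ in the program by $\lambda V$, for $\lambda\in[0,1]$. The field $\phi=\phi_\lambda$ is the unique continuous periodic solution of
$$\phi+\lambda K\nabla V(\phi)=\zeta .$$
In particular $|\phi-\zeta|\le\beta$.

Let $H$ be multiplication by $\lambda\nabla^2V(\phi(s))$ on $\mathbb R^2$. Lemma A.1 provides a symmetric integral operator $G$ with
$$G=K-KHG=K-GHK,\qquad \|G(s,s')\|_{\rm op}\le C\beta e^{-a|s-s'|}. \tag{3}$$
As $H$ is periodic, $G(s+n,s'+n)=G(s,s')$. By (3), the operator $S=I-GH$ inverts $I+KH$, and $SK=G=KS^\top$. The kernels decay exponentially, so these identities also hold on functions of at most linear growth.

The inverse function theorem on $C(\mathbb T;\mathbb R^d)$ shows that $\phi$ is smooth in $(\zeta,\lambda)$, with bounded first and second derivatives, and
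$$D_\zeta\phi=S,\qquad \partial_\lambda\phi=-G\,\nabla V(\phi). \tag{4}$$

Let $X$ be multiplication by the coordinate $s_\mu$, where $\mu\in\{1,2\}$. Since $\partial_\mu k=-2\pi s_\mu k$, we have $\partial_\mu K=-2\pi(XK-KX)$. Since $X$ commutes with $H$,
$$S\,\partial_\mu G=S(\partial_\mu K)S^\top=-2\pi(SXG-GXS^\top)=-2\pi(XG-GX). \tag{5}$$

**An identity for correlations.** Let $f$ be $C^1$, with $f$ and $\nabla f$ of at most exponential growth. Set $F=f(\phi(0))$, $V_s=V(\phi(s))$ and $m=\mathbb E|\nabla f(\phi(0))|$. For $s\in\mathbb R^2$ define
$$A(s)=\mathbb E[FV_s],\qquad b(s)=\mathbb E\big[\nabla V(\phi(s))^\top G(s,0)\nabla f(\phi(0))\big].$$
By (3) and (4),
$$|b(s)|\le C\beta^2me^{-a|s|},\qquad \frac{d}{d\lambda}\mathbb EF=-\int_{\mathbb R^2}b. \tag{6}$$

The derivative of $V_s$ in a direction $h$ is $DV_s[h]=\nabla V(\phi(s))^\top(Sh)(s)$, and similarly for $F$. Testing $DF$ against the reproducing kernel shows that the gradient of $F$ in $\mathcal H$ is
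$$w=\sum_nG(\cdot,n)\nabla f(\phi(0)).$$

Translating $\zeta$ translates $\phi$, so $\partial_{s_\mu}V_s=DV_s[\partial_\mu\zeta]$. Expand $\zeta=\sum_i\xi_ie_i$ in the orthonormal sine and cosine basis of $\mathcal H$, for which $\sum_i\|e_i\|_{C^1}<\infty$. Gaussian integration by parts in each $\xi_i$ gives
$$\partial_\mu A(s)=\mathbb E\,DV_s[\partial_\mu w]+\sum_i\mathbb E\big[F\,D^2V_s[e_i,\partial_\mu e_i]\big].$$
The last sum vanishes on each sine–cosine pair, because $D^2V_s$ is symmetric and $\partial_\mu$ is antisymmetric. Applying (5) and periodicity to the first term, we obtain
$$\nabla A(s)=-2\pi\sum_n(s-n)\,b(s-n). \tag{7}$$

Integrate (7) along rays from $0$ to the circle $|s|=\ell/2$, and average over the angle. In polar coordinates, the term $n=0$ gives $-\int_{|s|\le\ell/2}b$. For $n\ne0$ we have $|s-n|\ge|n|/2$. The decay in (6) therefore gives
$$\Big|A(0)-\operatorname*{avg}_{|s|=\ell/2}A(s)-\int_{\mathbb R^2}b\,\Big|\le\rho'm. \tag{8}$$

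**Decorrelation.** Let $\zeta_\alpha=\alpha\zeta+\sqrt{1-\alpha^2}\,\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. The Gaussian covariance formula reads
$$\operatorname{Cov}(F,V_s)=\int_0^1\mathbb E\,DV_s(\zeta_\alpha)[w(\zeta)]\,d\alpha .$$
By (3), $|w(s')|\le C\beta|\nabla f(\phi(0))|\sum_ne^{-a|s'-n|}$. Apply (3) again to the operator $S$ at $\zeta_\alpha$. The convolution of $e^{-a|\cdot|}$ with itself is at most $Ca^{-2}e^{-a|\cdot|/2}$, so
$$|\operatorname{Cov}(F,V_s)|\le C\beta^Cm\sum_ne^{-a|s-n|/2}\le\rho'm\qquad\text{when }|s|=\ell/2 .$$
By stationarity $\mathbb EV_s=\mathbb EV_0$. Combining this with (6) and (8) yields
$$\Big|\frac d{d\lambda}\mathbb Ef(\phi_\lambda(0))+\operatorname{Cov}\big(f(\phi_\lambda(0)),V(\phi_\lambda(0))\big)\Big|\le\rho'\,\mathbb E|\nabla f(\phi_\lambda(0))|. \tag{9}$$

**Integration in $\lambda$.** Take $f$ as in (b), and put $f_\lambda=fe^{-(1-\lambda)V}$. Then $|\nabla f_\lambda|\le2\beta f_\lambda$ and $\partial_\lambda f_\lambda=Vf_\lambda$. So (9) implies
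$$\Big|\frac d{d\lambda}\log\mathbb Ef_\lambda(\phi_\lambda(0))-\mathbb EV(\phi_\lambda(0))\Big|\le\rho'.$$
The optimal value vanishes at $\lambda=0$, and its derivative in $\lambda$ is $\int_{\mathbb T}V(\phi_\lambda)$. Hence $\int_0^1\mathbb EV(\phi_\lambda(0))\,d\lambda=\ell^{-2}\mathbb EM$. Since $\phi_0(0)\sim\gamma$, we conclude that
$$\big|\log\mathbb Ef(\phi_1(0))-\log\gamma(fe^{-V})-\ell^{-2}\mathbb EM\big|\le\rho'.$$
The case $f=1$ is (a). Subtracting it gives (b). ∎

We now define the stages. Let $J=\lceil\log_2L^2\rceil$, $t_j=2^{-j}$ and $\sigma_j^2=1-t_j$. Then $1/2\le t_JL^2\le1$. With independent copies $\zeta_1,\dots,\zeta_J$ of $\zeta$, put $\psi_0=0$ and $\psi_j=\psi_{j-1}+\sqrt{t_j}\,\zeta_j$. The field $\psi_j$ has the law of $\sigma_j\zeta$. For $1\le j\le J$ define
$$\mathcal E_j(u)=\int_{\mathbb T}P_{t_j}g(\psi_j+u)+\frac{\|u\|^2}{2\sigma_j^2},$$
with minimizer $u_j$ and minimum $M_j$. Set $u_0=0$ and $M_0=\ell^2P_1g(0)$.

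From now on $\beta=2L^2$. By (2), $\mathcal E_j$ is $1$-strongly convex and $(\beta+2)$-smooth on $\mathcal H$. Its integral term is $\ell L$-Lipschitz, so $\|u_j\|\le\ell L$. After rescaling $u$ by $\sigma_j$, it is the program of Proposition 4.2 with $V=P_{t_j}g(\sigma_j\,\cdot)$.

**Lemma 4.3 (Cost of revealing noise).** *Suppose that $\ell$ is large enough for Proposition 4.2 to hold with $\rho\le1/4$. For $\Lambda>0$ and $1\le j\le J$, with probability at least $1-2e^{-\Lambda}$,*
$$\mathcal E_j(u_{j-1})-M_j\le(5\ell^2+8\Lambda)\,L^2t_j .$$

*Proof.* Let $\mathsf F_j=-\log\mathbb E\,e^{-P_{t_j}g(\sigma_jZ)}$. We have $\mathbb E\,e^{-g_{t_j}(\sigma_jZ)}=e^{-g_1(0)}$, so (1) gives
$$g_1(0)\le\mathsf F_j\le g_1(0)+t_jL^2/2 .$$
Proposition 4.2(a) gives $|\ell^{-2}\mathbb EM_j-\mathsf F_j|\le\rho$. This is also true for $j=0$, by definition. Therefore
$$\mathbb E(M_{j-1}-M_j)\le\ell^2(t_jL^2+2\rho)\le2\ell^2L^2t_j. \tag{10}$$

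Let $\mathbb E_j$ average over $\zeta_j$ only, and put $D=\mathcal E_j(u_{j-1})-M_j$. Since $P_{t_j}P_{t_j}=P_{t_{j-1}}$ and $\sigma_j\ge\sigma_{j-1}$, we have $\mathbb E_j\mathcal E_j(u_{j-1})\le M_{j-1}$. Thus, for every continuous field $\psi_{j-1}$,
$$0\le\mathbb E_jD\le\Psi(\psi_{j-1}):=M_{j-1}-\mathbb E_jM_j .$$
As a function of $\zeta_j$, the gap $D$ is $2\ell L\sqrt{t_j}$-Lipschitz along $\mathcal H$. By Gaussian concentration, with probability at least $1-e^{-\Lambda}$,
$$D\le\Psi+2\ell L\sqrt{2t_j\Lambda}\le\Psi+\ell^2L^2t_j+2\Lambda. \tag{11}$$

It remains to bound $\Psi$. For $j=1$ it is deterministic, and (10) suffices. Let $j\ge2$ and $\sigma=\sigma_{j-1}$. As a function of $h\in\mathcal H$,
$$M_{j-1}(\psi+h)=\min_v\Big\{\int_{\mathbb T}P_{t_{j-1}}g(\psi+v)+\frac{\|v-h\|^2}{2\sigma^2}\Big\}$$
is a Moreau envelope, so its gradient is $\sigma^{-2}$-Lipschitz. In the same way, $\mathbb E_jM_j$ is convex and differentiable in $h$. Hence
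$$0\le\Psi(\psi+h)\le\Psi(\psi)+\langle\nabla\Psi(\psi),h\rangle+\frac{\|h\|^2}{2\sigma^2}.$$
Minimizing over $h$ gives $\sigma^2\|\nabla\Psi\|^2\le2\Psi$. So $\zeta\mapsto\sqrt{\Psi(\sigma\zeta)}$ is $2^{-1/2}$-Lipschitz along $\mathcal H$. By concentration and (10), with probability at least $1-e^{-\Lambda}$,
$$\Psi\le\big(\sqrt{\mathbb E\Psi}+\sqrt\Lambda\big)^2\le4\ell^2L^2t_j+2\Lambda .$$
Insert this in (11) and use $L^2t_j\ge1/2$. ∎

#### 4.1.2 Proof of Theorem 4.1

**Step 1: sampling the smoothed target.** Let $\widetilde\pi(dy)\propto\exp(-P_{t_J}g(y)-|y|^2/(2\sigma_J^2))\,dy$, and let $0<\eta\le1/2$. We show that $O(L^{2/3}\log^4(L/\eta))$ rounds of width $\mathrm{poly}(d,L,1/\eta)$ produce a point $Y$ with
$$|\mathbb Ef(Y)-\widetilde\pi(f)|\le\eta\quad\text{for all 1-Lipschitz }f\text{ with }|f|\le1. \tag{12}$$

Take $\Lambda=C\log(L/\eta)$ and $\ell=C\Lambda^{3/2}$. Then $\rho\le c\eta$, and the bound of Lemma 4.3 holds at all stages with probability at least $1-c\eta$. Proposition 4.2(b), applied to smooth approximations of $2+f(\sigma_J\,\cdot)$, shows that $\psi_J(0)+u_J(0)$ satisfies (12) with error $\eta/2$. By (2), it suffices to compute $u_J$ to within $c\eta$ in $\mathcal H$, with probability at least $1-c\eta$.

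We first check that one round approximates $\nabla\mathcal E_j$ on a ball of radius $\sqrt{t_j}$. The gradient is
$$\nabla\mathcal E_j(u)=\int_{\mathbb T}k_\ell(\cdot-s)\,\nabla P_{t_j}g\big(\psi_j(s)+u(s)\big)\,ds+u/\sigma_j^2 .$$
In the integrand, replace $s$ by the nearest point $[s]$ of a grid of mesh $h$. By (2), the error in $\mathcal H$ is at most
$$C\ell^2h(L+\beta\|u\|)+\beta\int_{\mathbb T}|\psi_j(s)-\psi_j([s])|\,ds .$$
The second term does not depend on $u$. Its mean is at most $C\beta\ell^2h\sqrt d$, so Markov's inequality controls it.

If $\|u-v\|\le\sqrt{t_j}$, then $|u(s)-v(s)|\le\sqrt{t_j}$ at every grid point. Apply Lemma A.2 at all the points $\psi_j(s)+v(s)$ in the same round. For $\|v\|\le\mathrm{poly}(L/\eta)$, this approximates $\nabla\mathcal E_j$ on the whole ball around $v$. The error and the failure probability can be made smaller than any fixed power of $\eta/L$, with width $\mathrm{poly}(d,L,1/\eta)$. Only grid values of the fields are used, and all iterates lie in the span of the kernel functions at grid points.

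Now put $\hat u_0=0$. For $j=1,\dots,J$, run Lemma A.3 on $\mathcal E_j$ from $\hat u_{j-1}$, with
$$r=\sqrt{t_j},\qquad\Delta=2(5\ell^2+8\Lambda)L^2t_j .$$
Choose its accuracy so that the output satisfies $\|\hat u_j-u_j\|\le c\eta/(\ell L)$. We have $\|\nabla\mathcal E_j(u)\|\le\ell L+2\|u\|$. So by induction, replacing $u_{j-1}$ with $\hat u_{j-1}$ changes $\mathcal E_j$ by at most $1$. Lemma 4.3 then shows that $\Delta$ bounds the initial gap.

Here $\Delta/r^2=O(L^2\Lambda^3)$, and the parameter $\Gamma$ of Lemma A.3 is $\mathrm{poly}(L/\eta)$. Each stage takes $O(L^{2/3}\Lambda^3)$ rounds, and there are $O(\Lambda)$ stages. If the budget is exceeded, the algorithm stops and outputs $0$. This can happen only on the failure events, whose total probability is at most $c\eta$. This proves (12).

**Step 2: estimating the mean of $\pi_g$.** We estimate the mean to Euclidean error $\eta$, with failure probability $\delta$. The cost is $O(L^{2/3}\log^4(L/\eta))$ rounds of width $\mathrm{poly}(d,L,1/\eta)\log(2/\delta)$.

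Write $t=t_J$ and $w=\exp(P_tg-g_t)$. By (1), $1\le w\le\sqrt e$. Differentiating $e^{-g_1}=P_{1-t}e^{-g_t}$ at the origin gives
$$\int x\,d\pi_g=-\nabla g_1(0)=-\frac{\widetilde\pi(w\nabla g_t)}{\widetilde\pi(w)} .$$
The function $w$ is $CL$-Lipschitz. The function $w\nabla g_t$ is bounded by $CL$ and is $CL^2$-Lipschitz. Use (12) with accuracy $c\eta/L^2$, testing the numerator against each unit vector. Replacing $\widetilde\pi$ by the law of $Y$ then changes the ratio by at most $\eta/6$.

At a given point $y$, put $R=\exp(P_tg(y)-g(y+\sqrt tZ))$. Then
$$w(y)=\mathbb ER,\qquad w(y)\nabla g_t(y)=-t^{-1/2}\,\mathbb E[RZ].$$
We have $\mathbb ER^4\le e^8$ and $\operatorname{Var}g(y+\sqrt tZ)\le1$. By Chebyshev's inequality, one round of polynomial width estimates $P_tg(y)$ and both displayed quantities, with inverse polynomial error and failure probability.

Averaging over $\mathrm{poly}(L/\eta)$ independent copies of $Y$ now gives the mean to within $\eta/3$, with probability at least $0.9$. Repeat this $O(\log(2/\delta))$ times in parallel. Return an estimate that is within $2\eta/3$ of more than half of the estimates, or $0$ if there is none. Its error is at most $\eta$ with probability at least $1-\delta$.

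**Step 3: approximating the Föllmer drift.** In the rest of the proof, $s\in[0,1]$ denotes time. Set
$$\delta=\frac{\varepsilon^2e^{-4L^2}}{32},\qquad \theta=\frac1{8\log(2/\delta)},\qquad t_*=\frac{\theta}{2L^2},\qquad T=\log\frac1{t_*} .$$
Then $T=O(\log(L\log(2/\varepsilon)))$. Let $b(s,y)=-\nabla g_{1-s}(y)$, and let $B$ be a Brownian motion in $\mathbb R^d$. We construct an adapted, piecewise constant drift $\hat b$ with $|\hat b|\le L$ such that $Y_s=B_s+\int_0^s\hat b$ satisfies
$$\mathbb P\Big(\int_0^1|b(s,Y_s)-\hat b_s|^2\,ds>\theta\Big)\le\delta. \tag{13}$$

The vector $\sqrt{1-s}\,b(s,y)$ is the mean of $\pi_{g'}$, where $g'=g(y+\sqrt{1-s}\,\cdot)\in\mathcal F_{d,L}$. So Step 2 can estimate it. Also $|b|\le L$, and $b$ is $(1-s)^{-1}$-Lipschitz in $y$.

For regularity in time, let $X$ have density proportional to $e^{-g(x)-|x-y|^2/(2t)}$. Then $\nabla g_t(y)=\mathbb E\nabla g(X)$, and its derivative in $t$ is $\operatorname{Cov}(\nabla g(X),|X-y|^2)/(2t^2)$. Integration by parts gives $\mathbb E|X-y|^2\le2td+t^2L^2$. Hence $b$ is $\mathrm{poly}(d,1/t_*)$-Lipschitz in $s$ on $[0,1-t_*]$.

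Place a grid on $[0,1-t_*]$, and let $\lfloor s\rfloor$ be the last grid time not after $s$. Put $Y^0=B$. For $i=1,\dots,I=\lceil CT\rceil$, do the following.

1. For $s<1-t_*$, let $\hat b^i_s$ be the estimate of $b(\lfloor s\rfloor,Y^{i-1}_{\lfloor s\rfloor})$ to error $t_*^3/2$, projected onto the ball of radius $L$. All grid times are handled in parallel.
2. For $s\ge1-t_*$, let $\hat b^i_s=0$.
3. Put $Y^i_s=B_s+\int_0^s\hat b^i$.

The estimators use independent seeds, which we include in the filtration at time zero. Each $\hat b^i$ is then adapted. The total number of rounds is $O(L^{2/3}T^5)$.

Choose the mesh to be a small enough inverse polynomial in $d$, $L$ and $\log(2/\varepsilon)$. A union bound over the estimators and the Brownian oscillations on grid cells shows that, with probability at least $1-\delta$,
$$|\hat b^i_s-b(s,Y^{i-1}_s)|\le t_*^3\qquad\text{for all }i\le I\text{ and }s<1-t_* .$$
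The width is polynomial because $\log(1/\delta)=O(L^2+\log(1/\varepsilon))$.

On this event, $e_i(s)=|Y^i_s-Y^{i-1}_s|$ satisfies $e_1\le L$ and
$$e_{i+1}(s)\le\int_0^s\frac{e_i(s')}{1-s'}\,ds'+2t_*^3\qquad(s\le1-t_*).$$
Iterating in the variable $\log(1/(1-s))$ gives $e_I\le LT^{I-1}/(I-1)!+2t_*^3e^T\le3t_*^2$. Take $\hat b=\hat b^I$ and $Y=Y^I$. Then $|b(s,Y_s)-\hat b_s|\le4t_*$ for $s<1-t_*$. The integral in (13) is at most $16t_*^2+L^2t_*\le\theta$, as required.

**Step 4: bound on the total variation distance.** One more query computes
$$W=\exp\Big(-g(Y_1)-\int_0^1\hat b\cdot dB-\tfrac12\int_0^1|\hat b|^2ds\Big).$$
Let $\mathcal Z=\gamma(e^{-g})$. Since $\hat b$ is bounded, Girsanov's theorem gives the exact identity
$$\mathbb E[W\mathbf 1_{\{Y_1\in A\}}]=\mathcal Z\,\pi_g(A)\qquad\text{for every Borel set }A. \tag{14}$$
Apply Itô's formula to $g_{1-s}(Y_s)$, using $\partial_tg_t=\frac12\Delta g_t-\frac12|\nabla g_t|^2$, and let $s\uparrow1$. This gives
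$$W/\mathcal Z=\exp\big(N_1-\tfrac12\langle N\rangle_1\big),\qquad N_s=\int_0^s\big(b(s',Y_{s'})-\hat b_{s'}\big)\cdot dB_{s'} .$$
We always have $\langle N\rangle_1\le4L^2$, so $\mathbb E(W/\mathcal Z)^2\le e^{4L^2}$. By (13) and the exponential martingale inequality,
$$\mathbb P\big(|\log(W/\mathcal Z)|>1\big)\le\delta+2e^{-1/(8\theta)}=2\delta .$$
Cauchy–Schwarz now yields
$$\mathbb E\big[W\mathbf 1_{\{W>e\mathcal Z\}}\big]\le\mathcal Z\,e^{2L^2}\sqrt{2\delta}=\mathcal Z\varepsilon/4. \tag{15}$$

Generate $O(\log(2/\varepsilon))$ independent pairs $(Y_1,W)$ in parallel. Let $\Theta$ be $e^2$ times the first weight. With probability at least $1-2\delta$, we have $e\mathcal Z\le\Theta\le e^3\mathcal Z$. Accept each remaining pair with probability $\min(1,W/\Theta)$. Output the first accepted point, or $0$ if there is none.

Condition on such a $\Theta$. By (14) and (15), the measure $A\mapsto\mathbb E[\min(W,\Theta)\mathbf 1_{\{Y_1\in A\}}]/\mathcal Z$ is dominated by $\pi_g$ and has mass at least $1-\varepsilon/4$. So the law of an accepted point is within $\varepsilon/4$ of $\pi_g$. Each pair is accepted with probability at least $e^{-3}/2$, so all are rejected with probability at most $\varepsilon/4$. The total error is at most $2\delta+\varepsilon/2\le\varepsilon$. ∎

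### 4.2 Upper bound for weakly log-concave sampling

**Corollary 4.4 (Upper bound for log-Lipschitz potentials).** *Let $f$ be convex and $L$-Lipschitz. Suppose that $\pi\propto e^{-f}$ satisfies $\int|x|^2d\pi\le\mathsf m_2$ for a known $\mathsf m_2$. Then $\pi$ can be sampled to error $\varepsilon$ in $\widetilde O\big((1+L^2\mathsf m_2\log^2(2/\varepsilon))^{1/3}\big)$ rounds of $\mathrm{poly}(d,L^2\mathsf m_2,\log(1/\varepsilon))$ value queries.*

*Proof.* Let $R=C\sqrt{\mathsf m_2}\log(2/\varepsilon)$. The tail bound of Borell (1974) for log-concave measures gives $\pi(|x|>R)\le\varepsilon/4$. Put $g=f(R\,\cdot)$, which is $LR$-Lipschitz. Draw $z\sim\pi_g$, and accept $Rz$ with probability $e^{(|z|^2-1)/2}\mathbf 1_{\{|z|\le1\}}$. The accepted law is $\pi$ conditioned on $|x|\le R$. The acceptance probability is at least $e^{-1/2}\pi(|x|\le R)\ge1/2$. Run $O(\log(2/\varepsilon))$ trials in parallel, using Theorem 4.1 with error $c\varepsilon^2$ in each. ∎

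## 5 Lower bound for composite sampling

**Theorem 5.1 (Lower bound for composite potentials).** *Suppose that a randomized algorithm with $r$ rounds and width $Q$ samples $\pi_g$ to total variation error less than $0.9$ for every $g\in\mathcal F_{d,L}$. Then*
$$r+1\ge c\,\min\Big\{\Big(\frac{L^2}{\log(2dQ)}\Big)^{1/3},\ \Big(\frac d{\log(2dQ)}\Big)^{1/2}\Big\}.$$
*This remains true if each reply includes a subgradient chosen by the oracle.*

### 5.1 Construction of hardness potentials

Put
$$k=r+1,\qquad\delta=\frac1{28k},\qquad a=\frac L{4k},\qquad n=k+\lceil2\delta^{-2}\log(40k^2Q)\rceil .$$
If the asserted bound fails with a small enough $c$, then $n\le d$ and $160kn\le L^2$. We work in $\mathbb R^n$; the potential $g$ ignores the other coordinates.

Let $v_1,\dots,v_k$ be a uniformly random orthonormal family, and define
$$\mathcal W(x)=\max\{\langle y,x\rangle:\ |y|\le1,\ |\langle v_i,y\rangle|\le\delta\text{ for all }i\le k\},$$
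$$f(x)=\max\Big\{\max_{i\le k}\big(\langle v_i,x\rangle-5ia\delta\big),\ \mathcal W(x)-a\Big\}.$$
The first term is Nemirovski's function, and the second acts as the wall of Bubeck et al. (2019). The function $g=Lf$ is convex and $L$-Lipschitz. Write $U=g+|\cdot|^2/2$.

### 5.2 Proof of Theorem 5.1

**One direction per round.** Define $\mathcal W_j$ like $\mathcal W$, keeping only the constraints with $i<j$. Define $f_j$ like $f$, using $\mathcal W_j$ and only the affine pieces with $i\le j$. Then $f_j$ depends only on $v_1,\dots,v_j$.

For a point $x$, let $w$ be its projection onto $\{v_1,\dots,v_{j-1}\}^\perp$. Call $x$ *$j$-good* if $|\langle v_i,x\rangle|\le\delta|w|$ for all $i\ge j$. We claim that $f(x)=f_j(x)$ at every $j$-good point.

The maximum defining $\mathcal W_j(x)$ is attained at some $y$ whose projection onto that subspace is a multiple of $w$. By goodness, this $y$ satisfies all the constraints of $\mathcal W$. Hence $\mathcal W(x)=\mathcal W_j(x)\ge|w|$. Now consider an affine piece with $i>j$.

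- If $|w|\le2a$, the piece is at most $2a\delta-5(j+1)a\delta$. This is below piece $j$, which is at least $-2a\delta-5ja\delta$.
- If $|w|>2a$, the piece is at most $\delta|w|$. This is below $|w|-a\le\mathcal W(x)-a$.

This proves the claim. Moreover, the vector $v_i$ or $y$ belonging to an active term of $f_j$ is a subgradient of $f$ at $x$.

Simulate the algorithm by answering round $j$ with $Lf_j$, and treat its output as a query in round $k$. The simulated queries in round $j$ depend only on the seed and $v_1,\dots,v_{j-1}$. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. By spherical concentration, all queries are good for their rounds, except with probability
$$2k^2Q\,e^{-(n-k)\delta^2/2}\le0.05 .$$
On this event, the simulated and real executions agree.

**Value at the output.** Let $x$ be $k$-good. If $|w|\le2a$, then $f(x)\ge-2a\delta-5ka\delta\ge-a/4$. Otherwise $f(x)\ge|w|-a>0$. Thus $U(x)\ge-La/4$.

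At $x^*=-a\sum_iv_i$ we have $\mathcal W(x^*)\le ka\delta$, so $f(x^*)\le-7a/8$. Also $|x^*|^2/2=La/8$. Hence $\min U\le-3La/4$. With probability at least $0.95$, the output therefore lies in
$$A=\{x:\ U(x)-\min U\ge L^2/(8k)\}. \tag{16}$$

**Bound on the total variation distance.** Let $x_{\min}$ minimize $U$. Convexity and integration by parts give
$$\pi_g(U-\min U)\le\int\langle\nabla U(x),x-x_{\min}\rangle\,d\pi_g=n .$$
By Markov's inequality, $\pi_g(A)\le8kn/L^2\le0.05$. Averaging over the $v_i$ shows that the total variation error is at least $0.9$ for some instance. ∎

The derivation of (16) used only $n\le d$. Taking $k$ of order $L^2$ recovers the classical optimization bound in the last row of Table 1.

## 6 Conclusions and future works

The adaptive complexity of composite sampling is $\widetilde\Theta(L^{2/3})$ in dimension $d\ge L^{4/3}$, from constant to exponentially small error. The upper bound holds in every dimension, and its exponent is the best possible for a dimension-free bound.

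Our bounds count oracle rounds. The width is a large polynomial, and we have not bounded the parallel depth of the computation between rounds. We do not claim that Corollary 4.4 is tight. Finally, the proof uses the Gaussian prior: it splits into independent summands, and averaging over one summand preserves convexity. The uniform measure on a box has no Gaussian summand, and we do not know whether the same dimension-free rate holds under box constraints.

## A Useful tools

### A.1 Decay of the response

The following proof uses the method of Combes and Thomas (1973).

**Lemma A.1.** *Let $\beta\ge4$ and $a=1/\sqrt{\log\beta}$. Let $H$ be multiplication on $L^2(\mathbb R^2;\mathbb R^d)$ by symmetric matrices with $0\preceq H(s)\preceq\beta I$. Put*
$$R=H^{1/2}(I+H^{1/2}KH^{1/2})^{-1}H^{1/2},\qquad G=K-KRK .$$
*Then $G$ is symmetric and has a continuous kernel satisfying (3).*

*Proof.* The identities in (3) follow from $R=H-HKR=H-RKH$.

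For $\theta\in\mathbb C^2$, let $K_\theta$ be convolution with $e^{\theta\cdot s}k(s)$. For real $\theta$, its Fourier multiplier is a constant in $(0,1]$ times
$$\exp\big(|\theta|^2/(4\pi)-\pi|p|^2-i\theta\cdot p\big).$$
An imaginary part of $\theta$ only translates this multiplier. If $|\theta|\le a$, its real part can be negative only where $|p|>\pi/(2a)$. There its modulus is at most $e^{1/(4\pi)}\beta^{-\pi^3/4}\le1/(2\beta)$.

Consequently, for $|\operatorname{Re}\theta|\le a$, the operator $T_\theta=I+H^{1/2}K_\theta H^{1/2}$ has real part at least $1/2$. Thus $\|T_\theta^{-1}\|\le2$. For imaginary $\theta$ we have $T_\theta^{-1}=e^{\theta\cdot s}T_0^{-1}e^{-\theta\cdot s}$. Matrix elements between compactly supported functions are analytic in $\theta$, so this identity extends to the strip. Hence $\|e^{\theta\cdot s}Re^{-\theta\cdot s}\|\le2\beta$ for real $|\theta|\le a$.

The kernel of $KRK$ pairs $R$ with two translates of $k$, so it is continuous. By Cauchy–Schwarz,
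$$e^{\theta\cdot(s-s')}\|KRK(s,s')\|_{\rm op}\le2\beta\int e^{2\theta\cdot z}k(z)^2\,dz\le C\beta .$$
Take $\theta$ of length $a$ in the direction of $s-s'$. ∎

### A.2 One round determines the smoothed gradient on a ball

This is a value-query form of the estimator of Bubeck et al. (2019).

**Lemma A.2.** *Let $g\in\mathcal F_{d,L}$, $y\in\mathbb R^d$, $t>0$ and $0<\omega<1/2$. One round of $\mathrm{poly}(d,L,1/\omega)$ value queries yields an explicit map that, with probability at least $1-\omega$, is within $\omega$ of $\nabla P_tg$ on the whole ball of radius $\sqrt t$ around $y$.*

*Proof.* Put $q(z)=(g(y+\sqrt tz)-g(y))/\sqrt t$, so that $|q(z)|\le L|z|$. Put $e_w(z)=e^{\langle w,z\rangle-|w|^2/2}$. For $|w|\le1$,
$$\nabla P_tg(y+\sqrt tw)=\mathbb E\big[q(Z)(Z-w)e_w(Z)\big].$$
Replace $e_w(z)$ by $\min(e_w(z),M)\mathbf 1_{\{|z|\le M\}}$. This changes the weight by at most $(e_w^2+|z|e_w)/M$. It therefore changes the expectation by at most $CLd^{3/2}/M$. Take $M=CLd^{3/2}/\omega$, so that this bias is at most $\omega/2$.

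The truncated integrand is bounded by $CLM^3$ and is $CLM^4$-Lipschitz in $w$. Average it over independent samples of $Z$. The unit ball has a $c\omega/(LM^4)$-net of size $\exp(O(d\log(LM/\omega)))$. Hoeffding's inequality, applied to each coordinate at each net point, shows that polynomially many samples suffice. ∎

### A.3 Acceleration with balls

The rate in the next lemma is that of Carmon et al. (2020). We include a proof for the form of inexact access that we use.

**Lemma A.3.** *Let $\mathcal E$ be $1$-strongly convex and $B$-smooth on a Hilbert space, with minimizer $x^*$. Suppose we are given $x_0$, $r>0$, $0<\xi\le1/2$ and $\Delta\ge\max\{r^2,\mathcal E(x_0)-\mathcal E(x^*)\}$. Put $\Gamma=B\Delta/(r^2\xi)$ and $\omega=r\Gamma^{-C}$. Suppose that a call at a point $v$ returns a map within $\omega$ of $\nabla\mathcal E$ on the ball of radius $r$ around $v$.*

*Then $O((\Delta/r^2)^{1/3}\log^2\Gamma)$ calls yield a point $x$ with $\mathcal E(x)-\mathcal E(x^*)\le\xi\Delta$. All calls are made within distance $O(\sqrt\Delta)$ of $x^*$.*

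*Proof.* Rescale so that $r=1$, and put $\tau=\Delta^{-1/3}\le1$.

**An exact step.** Given $(x,z)$, define $(x^+,z^+)$ by
$$x^+-x=\tau(z^+-x^+),\qquad z^+-z=\tau\big(x^+-z^+-\nabla\mathcal E(x^+)\big).$$
Eliminating $z^+$ shows that $x^+$ minimizes
$$\Phi=\mathcal E+\frac\lambda2\|\cdot-y\|^2,\qquad\lambda=\frac{1+2\tau}{\tau^2},\qquad y=\frac{(1+\tau)x+\tau z}{1+2\tau}.$$
Let $\mathcal L(x,z)=\mathcal E(x)-\mathcal E(x^*)+\frac12\|z-x^*\|^2$. Convexity and the two update equations give
$$\mathcal L(x^+,z^+)-\mathcal L(x,z)\le-\tau\langle\nabla\mathcal E(x^+),x^+-x^*\rangle+\tau\langle x^+-z^+,z^+-x^*\rangle-\tfrac12\|z^+-z\|^2 .$$
The first inner product is at least $\mathcal E(x^+)-\mathcal E(x^*)+\frac12\|x^+-x^*\|^2$. The second is at most $\frac12\|x^+-x^*\|^2-\frac12\|z^+-x^*\|^2$. Hence
$$(1+\tau)\mathcal L(x^+,z^+)+\tfrac12\|z^+-z\|^2\le\mathcal L(x,z). \tag{17}$$

**Computing a step.** Assume that $\mathcal L(x,z)\le2\Delta$. Start from $v=(x+\tau z)/(1+\tau)$. Its distance $R$ to $x^+$ satisfies $R\le\tau\|z^+-z\|\le2\sqrt\Delta$.

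Make a call at $v$, and let $\bar v$ minimize $\Phi$ on the unit ball around $v$. Projected gradient descent with step $1/(B+\lambda)$ contracts by a factor of at most $1-1/(B+\lambda)$. Using the returned map adds an error of at most $\omega/(B+\lambda)$ per iteration. So without further calls we obtain a point $v'$ with $\|v'-\bar v\|\le2\omega$.

If $\|v'-v\|\le1/2$, stop. In that case $\bar v$ is interior to the ball, so $\bar v=x^+$. Otherwise repeat from $v'$. Once $\|v-x^+\|\le1$, at most two more calls are made.

While $\|v-x^+\|>1$, the point $\bar v$ lies on the boundary, and $\nabla\Phi(\bar v)$ is a positive multiple of $v-\bar v$. Thus $\langle v-\bar v,\bar v-x^+\rangle\ge0$, which gives $\|\bar v-x^+\|^2\le\|v-x^+\|^2-1$. Since $\omega$ is small, all centers stay within distance $R$ of $x^+$. Convexity along the segment from $v$ to $x^+$ gives
$$\Phi(\bar v)-\Phi(x^+)\le(1-1/R)\big(\Phi(v)-\Phi(x^+)\big).$$
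The gap at $v$ is at least $1/2$, and passing from $\bar v$ to $v'$ costs at most $\mathrm{poly}(\Gamma)\,\omega$. So each call multiplies the gap by at most $1-1/(2R)$. The initial gap is $\mathrm{poly}(\Gamma)$. The step therefore takes $O(1+R\log\Gamma)$ calls.

**Summing over steps.** Start from $z_0=x_0$, so that $\mathcal L_0\le2\Delta$. After each step, take $(v',((1+\tau)v'-x)/\tau)$ as the new state. It is within $O(\omega/\tau)$ of $(x^+,z^+)$. By (17) and the choice of $\omega$,
$$(1+\tau)\mathcal L_{i+1}+\tfrac12\|z_i^+-z_i\|^2\le\mathcal L_i+\tau\xi\Delta/2 .$$
Thus $\mathcal L_i\le2\Delta$ throughout, and $\mathcal L_N\le\xi\Delta$ after $N=O(\tau^{-1}\log(4/\xi))$ steps. Summing the same inequality gives $\sum_{i<N}\|z_i^+-z_i\|^2=O(\Delta)$. By Cauchy–Schwarz,
$$\sum_{i<N}R_i\le C\tau\sqrt{N\Delta}=O\big(\Delta^{1/3}\sqrt{\log(4/\xi)}\big).$$
The total number of calls is $O(N+\log\Gamma\sum_iR_i)=O(\Delta^{1/3}\log^2\Gamma)$. ∎
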